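# Exact Donor Weights for Non-Probability Samples with Error-Prone Auxiliary Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariates on a reference sample are error-prone, a participation model for a non-probability sample can be fitted by imputing true covariates from the units common to both samples. The established method weights each donor by a kernel times its odds of non-participation, and its justification needs many donors in every kernel window. We ask which weights give the intended correction however few donors are nearby. Among all weights that depend on a donor's odds and decrease with its distance, exactly one family does so: the odds must multiply the volume of the donor's kernel and leave its height alone. The established weights under-correct for every kernel.

The new weights are consistent for every bandwidth tending to zero. This includes bandwidth zero, where they become a weighted nearest-neighbour rule. For population size $N$ and $d\ge2$ matching variables, they reduce the attainable imputation bias from order $N^{-2/(d+2)}$ to order $N^{-2/d}$. For $d\le3$ the resulting inverse probability weighted estimator is root-$N$ normal with no lower bound on the bandwidth. An extrapolated version is root-$N$ normal in every dimension for smooth periodic densities.

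## 1 Introduction

Selection bias in a non-probability sample $B$ is commonly corrected by fitting a participation model with the help of a reference probability sample $A$. Ang, Clark, Loong and Holmberg (2026) treat the case in which $B$ records a covariate $x$ correctly and $A$ records only an error-prone version $x^*$.

Their method is a form of imputation. The linked units in $A\cap B$ carry both versions and act as *donors*, and the units in $A\setminus B$ are *recipients*. They are matched on $u=(x^*,z)\in\mathbb R^d$, where $z$ holds the error-free covariates. All donors are participants, so their distribution has to be tilted towards that of non-participants. Recipient $i$ therefore gives donor $j$ the weight
$$w_{ij}\propto o_j\,K\big(|u_i-u_j|/h\big),\tag{1}$$
where $o_j$ is proportional to the odds of non-participation at $x_j$.

The argument for (1) is a law of large numbers inside each kernel window, but the windows may be nearly empty. One simulation setting of Ang et al. has about 120 donors and three continuous matching variables, with candidate bandwidths as small as $n^{-1/2}$ standard deviations. As $h$ decreases, a Gaussian kernel puts all its weight on the nearest donor whatever its odds, and the tilt disappears.

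This paper asks whether some other weighting gives the right tilt without any averaging. We show that
$$w_{ij}\propto K\Big(\frac{|u_i-u_j|}{h\,o_j^{1/d}}\Big)\tag{2}$$
does so, and that no other weighting by odds and distance does.

Weights of the form (1) go back to Kim and Yu (2011), and Morikawa et al. (2017) used them in a score equation. Their theory lets the number of donors per window diverge. Kernel smoothing also underlies recent work on nonignorable data integration (Lee et al. 2026). Siddique and Belin (2008) and Sullivan and Andridge (2015) proposed nonignorable hot decks for sensitivity analysis.

For ignorable selection there is a developed theory with a fixed number of donors. See Chen and Shao (2000), Sharpnack (2019), Holzmann and Meister (2024), and in particular Abadie and Imbens (2006), who obtained a bias of order $N^{-2/d}$. That theory uses the fact that donors are chosen without looking at the values they donate, which cannot hold here.

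The probabilistic fact behind the zero-bandwidth case of (2) is known in other fields. A weighted nearest point of a Poisson process has a size-biased weight, as in the association rules of Jo et al. (2012) and the Poisson functional representation of Li and El Gamal (2018). Our converse is in the spirit of Yellott's (1977) characterisation of the logit choice model.

We have not found the following results elsewhere. We characterise the exact weights. We prove consistency, a bias bound and asymptotic normality for them, at bandwidths down to zero and with unbounded odds. We also prove that no bandwidth gives (1) the same bias order. These results concern donor imputation. If only the participation parameter is wanted, instrumental calibration also attains the root-$N$ rate (Chang and Kott 2008; Wang et al. 2014), although it does not supply corrected records.

Section 2 fixes the notation, and Section 3 derives the weights. Section 4 gives their large-sample properties, and Section 5 gives the lower bound for (1). Section 6 treats $d\ge4$, and Section 7 concludes. The longer proofs are in the Supplementary Material.

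## 2 Basic Setup

The population consists of $N$ independent copies of $(y,x,x^*,z,\delta,I)$, where $\delta$ and $I$ indicate membership of $B$ and $A$. We observe $(y,x,z)$ on $B$ and $u=(x^*,z)$ on $A$, and the samples are linked without error. The target is $\mu=E(y)$. The following assumptions hold throughout.

- **A1** *Participation.* $P(\delta=1\mid y,x,x^*,z)=\pi(x,z;\theta_0)$, where $\operatorname{logit}\pi(x,z;\theta)=\gamma_0+\gamma^Tz+\beta^Tx$ and $\theta=(\gamma_0,\gamma,\beta)$.
- **A2** *Design.* Given the other variables, $I=1$ with a known probability $\pi^A(u)$ that is bounded away from zero.
- **A3** *Densities.* For a $\sigma$-finite measure $\nu$, we have $P(\delta I=1,\,u\in du,\,x\in dx)=f(u,x)\,du\,\nu(dx)$ and $P(\delta=0,\,u\in du)=r(u)\,du$.

Assumption A1 includes ignorability and non-differential measurement error. Assumption A2 allows $A$ to be a census.

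Put $o_\theta(x)=\exp(-\beta^Tx)$ and $o_j=o_\theta(x_j)$. For a bounded function $g$, which may depend on $\theta$, define
$$D(u)=\int o_\theta f\,d\nu,\qquad b(u)=\frac1{D(u)}\int g(u,x)\,o_\theta(x)f(u,x)\,\nu(dx),\qquad \tau(\theta)=\int rb\,du .$$
We call $o_\theta(x)f(u,x)\nu(dx)/D(u)$ the *tilted law* at $u$. At $\theta_0$ it is the law of $x$ given $u$ among non-participants, by Bayes' theorem. Factors that depend only on $u$, including the design weights, cancel from it.

Let $\rho_i=(1-\delta_i)I_i/\pi^A(u_i)$. The imputation estimator of $\tau(\theta)$ is
$$\hat\tau(\theta)=\frac1N\sum_i\rho_i\sum_{j\in A\cap B}w_{ij}\,g(u_i,x_j).$$
Taking $g=\pi(x,z;\theta)v(x,z)$, for a vector $v$ of the same dimension as $\theta$, gives the score and its population version:
$$\hat s(\theta)=\frac1N\sum_{i\in B}\{1-\pi(x_i,z_i;\theta)\}v(x_i,z_i)-\hat\tau(\theta),\qquad s(\theta)=E\{\delta(1-\pi)v\}-\tau(\theta).$$
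Both terms of $s(\theta_0)$ equal $E\{\pi(1-\pi)v\}$, so $s(\theta_0)=0$. The score of Ang et al. has $v=(1,z,x)$. We take $v$ bounded, so unbounded covariates enter $v$ through a bounded transformation. They enter $\pi$ unchanged.

Let $\hat\theta$ minimise $|\hat s|$ over a compact set $\Theta$, up to $o_p(N^{-1/2})$. With $\hat\pi_i=\pi(x_i,z_i;\hat\theta)$, put
$$\hat\mu_{IPW}=\sum_{i\in B}\frac{y_i}{\hat\pi_i}\Big/\sum_{i\in B}\frac1{\hat\pi_i}.$$
We write $\omega$ for the volume of the unit ball. The positive constants $c$ and $C$ may change between lines.

## 3 Proposed Method

At the scale of the gaps between them, the donors near a recipient resemble a homogeneous Poisson process. This motivates the following *local model*. The recipient is at the origin. The donor positions $\zeta_j$ form a Poisson process of intensity $\lambda$ on $\mathbb R^d$. Their odds $o_j$ are independent draws from a finitely supported law $P$ on $(0,\infty)$.

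An *affinity* is a function $\Psi(o,t)\ge0$ of the odds and the distance $t>0$. For each $o$ it is non-increasing in $t$ and not identically zero. It defines two ways of choosing a donor.

- The *proportional rule* chooses $j$ with probability proportional to $\Psi(o_j,|\zeta_j|)$. Here we require $\int\min\{1,\Psi(o,|\zeta|)\}d\zeta<\infty$, so that the affinities have a finite sum.
- The *greedy rule* chooses the donor of largest affinity. Here we require $\Psi(o,\cdot)$ to tend to zero and to be strictly decreasing where positive.

A rule is *exact* if, for every $P$ and $\lambda$, it chooses a donor with odds $o$ with probability proportional to $oP(o)$. Donors of zero affinity are never chosen.

**Theorem 1.** *A proportional or greedy rule is exact if and only if there is a function $K$ such that, for every $o$,*
$$\Psi(o,t)=K(t/o^{1/d})\quad\text{for almost every }t .$$

*Proof.* Give donor $j$ the time $\chi_j/\Psi(o_j,|\zeta_j|)$. For the proportional rule the $\chi_j$ are independent standard exponentials, and for the greedy rule $\chi_j=1$. In both cases the rule chooses the earliest time. The finite times of donors with odds $o$ form a Poisson process with mean function $\lambda P(o)\psi_o$, where
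$$\psi_o(t)=\int\big(1-e^{-t\Psi(o,|\zeta|)}\big)d\zeta\qquad\text{or}\qquad\psi_o(t)=\operatorname{vol}\{\zeta:\Psi(o,|\zeta|)\ge1/t\},$$
respectively. Each $\psi_o$ is finite, continuous and non-decreasing, with $\psi_o(0+)=0$. The processes for different $o$ are independent. Hence odds $o$ are chosen with probability
$$\lambda P(o)\int_0^\infty e^{-\lambda\phi(t)}\,d\psi_o(t),\qquad\phi=\sum_{o'}P(o')\psi_{o'} .\tag{3}$$
If $\Psi$ has the stated form, a change of variables gives $\psi_o=o\psi_1$, and the rule is exact.

Conversely, suppose the rule is exact and take $P$ uniform on $\{1,o\}$. By (3),
$$\int e^{-\lambda\phi}\,d\psi_o=o\int e^{-\lambda\phi}\,d\psi_1<\infty\quad\text{for all }\lambda>0 .$$
The images of the measures $d\psi_o$ and $o\,d\psi_1$ under $\phi$ thus have the same Laplace transform, and so coincide. Evaluate them on $[0,\phi(t)]$. Both $\psi_o$ and $\psi_1$ are constant wherever $\phi$ is, so $\psi_o(t)=o\psi_1(t)$.

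Let $V_o(a)=\operatorname{vol}\{\zeta:\Psi(o,|\zeta|)>a\}$. For the greedy rule it follows at once that $V_o=oV_1$. For the proportional rule, $\psi_o(t)=t\int_0^\infty e^{-ta}V_o(a)\,da$, and uniqueness of Laplace transforms gives the same conclusion. The level sets are centred balls, so their radii are in the ratio $o^{1/d}$. This is the stated form with $K=\Psi(1,\cdot)$. ∎

*Remark 1.* The weights (1) always err in the same direction. For $\Psi(o,t)=oK(t)$ we have $\psi_o(t)=\psi_1(ot)$, so (3) equals
$$oP(o)\cdot\lambda\int_0^\infty\psi_1'(ot)\,e^{-\lambda\phi(t)}dt .$$
Since $\psi_1'(t)=\int Ke^{-tK}d\zeta$ is strictly decreasing, the second factor is strictly decreasing in $o$. Unless $P$ is degenerate, the chosen odds are therefore strictly smaller than they should be in the likelihood ratio order, for every kernel and every $\lambda$. For inverse-distance weights $K(t)=t^{-k}$ with $k>d$, we have $\psi_1(t)\propto t^{d/k}$. The realised tilt is then exactly $o^{d/k}$, however many donors there are.

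We therefore propose the weights (2), normalised to sum to one. From now on $K$ is non-increasing and log-concave on $[0,\infty)$, with $K(0)=1$ and $0<\int K(|\xi|)d\xi<\infty$. The Gaussian, Epanechnikov and box kernels qualify. If $h=0$, or if every kernel value is zero, recipient $i$ gives all its weight to
$$\arg\min_j\;|u_i-u_j|^d/o_j .\tag{4}$$
Rule (4) is an exact greedy rule. It uses one donor and has no tuning parameter.

*Remark 2.* No exact method can find much closer donors than (4), even if it knows $P$. Let $\lambda'=\lambda\sum_o oP(o)$, and consider any method that always chooses a donor and whose chosen odds have the tilted law. Donors with odds $o$ have intensity $\lambda P(o)$ on the scale $\omega|\zeta|^d$. Given that the chosen odds are $o$, the chosen value of $\omega|\zeta|^d$ thus has density at most $\lambda'/o$. It is therefore stochastically at least as large as a uniform variable on $(0,o/\lambda')$.

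Under (4) this variable is exponential with mean $o/\lambda'$. Hence (4) minimises $E|\zeta|^p$ up to the factor $\Gamma(2+p/d)$. Rejection sampling, which keeps each donor with probability $o_j/\max o$ and takes the nearest survivor, is also exact. Its mean is $\max o/\lambda'$, and it is unavailable for unbounded odds.

## 4 Consistency and Variance Estimation

We now return to the sampling model of Section 2, with the weights (2) and (4). The first result needs no smoothness and no lower bound on $h$.

**Lemma 1.** *Fix $\theta$ with $\int D(u)\,du<\infty$, and let $g$ be bounded and measurable. For every sequence $h\ge0$ tending to zero, $\hat\tau(\theta)\to\tau(\theta)$ in mean square. In particular, $\hat s(\theta)\to s(\theta)$ in probability.*

Rates require further conditions. Write $\|\cdot\|_\alpha$ for the Hölder norm. For some $\eta_0>0$, let $\bar o(x)=1+(1+|x|)e^{\eta_0|x|}\sup_\Theta o_\theta(x)$.

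- **C1** The variable $u$ lies on the torus $\mathbb R^d/\mathbb Z^d$, where distances are measured, and $z$ is a Lipschitz function of $u$. The functions $g_\theta(u,x)$ are uniformly bounded and uniformly Lipschitz in $u$. Also $|g_\theta-g_{\theta'}|\le C(1+|x|)|\theta-\theta'|$.
- **C2** For some $0<\alpha\le\min(1,d/2)$, we have $\|r\|_\alpha<\infty$ and $\|f(\cdot,x)\|_\alpha\le F(x)$, with $\int\bar o^2F\,d\nu<\infty$. Also $\inf_u\int f(u,x)\,\nu(dx)>0$.
- **C3** The variable $y$ is bounded. The point $\theta_0$ is interior to $\Theta$ and is the only zero of $s$. The derivative $J$ of $s$ at $\theta_0$ is nonsingular.

The score satisfies the conditions on $g_\theta$ when $v$ is bounded and uniformly Lipschitz in $z$.

The torus serves to remove boundary effects, and data in a cube can be placed on it. If $u\in[0,1]^d$, halve each coordinate and give it an independent random sign. The new densities are even reflections of the old ones, so Hölder continuity of order $\alpha\le1$ is preserved.

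**Lemma 2.** *Under C1 and C2 there is $h_0>0$ such that, uniformly over $\theta\in\Theta$ and $0\le h\le h_0$,*
$$|E\hat\tau(\theta)-\tau(\theta)|\le C\big(h^{2\alpha}+N^{-2\alpha/d}\big),\qquad\operatorname{Var}\hat\tau(\theta)\le C/N .$$

The bias bound contains no term in $1/(Nh^d)$.

**Lemma 3.** *Assume C1 and C2, let $g$ be scalar, and let $h^d=o(N^{-1/2})$. Let $Z$ be $N\hat\tau(\theta)$ plus the sum over units of a fixed square-integrable function of the unit. Along any subsequence on which $\operatorname{Var}(Z)/N\to\sigma^2$, the variable $(Z-EZ)/\sqrt N$ converges in law to $\mathrm{Normal}(0,\sigma^2)$.*

**Theorem 2.** *Assume C1 to C3, and let $h\ge0$ tend to zero.*

*(i) Both $\hat\theta-\theta_0$ and $\hat\mu_{IPW}-\mu$ are $O_p(N^{-1/2}+h^{2\alpha}+N^{-2\alpha/d})$.*

*(ii) Suppose that $\alpha>d/4$ and $h^{2\alpha}=o(N^{-1/2})$. Then*
$$\hat\theta-\theta_0=-J^{-1}\hat s(\theta_0)+o_p(N^{-1/2}),\qquad\hat\mu_{IPW}-\mu=U_N+o_p(N^{-1/2}),$$
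*where*
$$U_N=\frac1N\sum_{i\in B}\frac{y_i-\mu}{\pi(x_i,z_i;\theta_0)}-H^TJ^{-1}\hat s(\theta_0),\qquad H=E\Big\{\delta(y-\mu)\frac{\partial\pi^{-1}}{\partial\theta}\Big|_{\theta_0}\Big\}.$$
*The sequence $\sigma_N^2=N\operatorname{Var}U_N$ is bounded. If $y$ is not a function of $(x,u)$, then $\sqrt N(\hat\mu_{IPW}-\mu)/\sigma_N$ converges in law to $\mathrm{Normal}(0,1)$.*

For Lipschitz densities and $d\le3$, part (ii) covers the single-donor rule (4). For $d=2$ or $3$ it covers every $h=o(N^{-1/4})$.

### 4.1 Random groups for variance estimation

The variance $\sigma_N^2$ depends on the bandwidth, but the random group method (Wolter 2007) does not need its form. Split the population at random into a fixed number $G\ge2$ of equal groups, and compute $\hat\mu_{IPW}$ in each. Let $\bar\mu$ and $S^2$ be the mean and sample variance of the $G$ estimates.

These estimates are independent and identically distributed. Under all the conditions of Theorem 2(ii) they are asymptotically normal about $\mu$. Hence $\sqrt G(\bar\mu-\mu)/S$ converges to Student's law on $G-1$ degrees of freedom. This gives an interval centred at $\bar\mu$ that is valid over the whole range of bandwidths.

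## 5 Comparison on a Test Population

We now show that no choice of bandwidth lets (1) match Lemma 2. Let $A$ be a census, and let $u$ be uniform on the torus among participants. Let $x=(x^{(1)},x^{(2)})\in\{0,1\}^2$. Among participants, $x^{(1)}$ is a fair coin independent of $(u,x^{(2)})$, and
$$P(x^{(2)}=1\mid u)=\tfrac12+\tfrac14\cos2\pi u^{(1)} .$$
The odds of non-participation are $2^{x^{(1)}}\exp(\cos2\pi u^{(1)})$, so $\cos 2\pi u^{(1)}$ is the error-free regressor. Then $o=2^{x^{(1)}}$ and $r(u)\propto\exp(\cos2\pi u^{(1)})$. We impute $g(u,x)=x$ at the true parameter.

**Theorem 3.** *In this population the weights (1) with the Gaussian kernel satisfy, for all $h>0$ and all large $N$,*
$$|E\hat\tau-\tau|\ge c\Big\{\frac1{1+Nh^d}+\min(h^2,1)\Big\}\ge c'N^{-2/(d+2)} .$$

*Proof.* Fix a recipient at $u$. Having no donors only lowers the imputed values, and both biases below are negative, so we may disregard that event. Let $K_j$ be the kernel values and $p_j=K_j/\sum_kK_k$.

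The imputed $x^{(1)}$ is $2Y/(1+Y)$, where $Y=\sum_jp_jx_j^{(1)}$, and its target is $2/3$. Given the positions, $Y$ has mean $1/2$ and variance $\sum p_j^2/4$. The map $Y\mapsto2Y/(1+Y)$ has second derivative at most $-1/2$ on $[0,1]$. The first coordinate therefore has bias at most $-E\sum p_j^2/16$.

The displacement $\zeta$ of a donor drawn with the weights (1) has a symmetric law that does not depend on $u$. The second coordinate thus has bias $-\frac14E(1-\cos2\pi\zeta^{(1)})\cos2\pi u^{(1)}$. Since $\int r\cos2\pi u^{(1)}du>0$,
$$|E\hat\tau-\tau|\ge c\Big\{E\sum p_j^2+E(1-\cos2\pi\zeta^{(1)})\Big\}.$$

Suppose $Nh^d\ge1$, and put $k=\min(h,1)$. By the Paley–Zygmund and Markov inequalities, two events hold together with probability bounded below. The region $\{|\zeta|\le k/2,\ |\zeta^{(1)}|\ge k/4\}$ contains at least $cNk^d$ donors, and $\sum K_j\le CNk^d$. Each donor in the region then has $p_j\ge c/(Nk^d)$, and its weight under (1) is at least $p_j/2$. The two expectations are therefore at least $c/(Nk^d)$ and $ck^2$.

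Suppose $Nh^d<1$, and put $k=N^{-1/d}$. With probability bounded below, exactly one donor lies within distance $k$. The sum of $K_j/K(k/h)$ over donors beyond distance $k$ has mean at most
$$N\int_{|\zeta|>k}e^{-(|\zeta|^2-k^2)/2k^2}d\zeta=C .$$
So $\max p_j\ge c$ with probability bounded below, and $E\sum p_j^2\ge c$.

This proves the first inequality. Minimising over $h$ gives the second. ∎

Thus (1) is inconsistent here whenever $Nh^d$ stays bounded. At its best bandwidth, its bias is at least of order $N^{-1/2}$ for $d=2$ and $N^{-2/5}$ for $d=3$. By Lemma 2, the biases of (4) in the same population are $O(N^{-1})$ and $O(N^{-2/3})$.

## 6 Addressing Four or More Matching Variables

For $d\ge4$ the bound $N^{-2/d}$ is no longer negligible. Because the weights are exact, the remaining bias comes from smoothing alone, and extrapolation removes its leading terms. Take the box kernel $K=1_{[0,1]}$, with $h=(\log^2N/N)^{1/d}$ and $L=\lfloor d/4\rfloor+1$. Writing $\hat s_h$ for the score at bandwidth $h$, define
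$$\tilde s=\sum_{l=1}^Lc_l\,\hat s_{lh},\qquad c_l=2(-1)^{l+1}\binom{2L}{L+l}\Big/\binom{2L}{L}.$$

**Theorem 4.** *Let $d\ge4$. Assume C1 to C3, except that the exponent in C2 is now any $\alpha>d/4$. Suppose also that $\sup_{\theta,x}\|g_\theta(\cdot,x)\|_\alpha<\infty$. Then the conclusions of Theorem 2(ii) hold with $\tilde s$ in place of $\hat s$.*

The exponent $d/4$ is the one attained for related functionals by higher order influence functions (Robins et al. 2008; Liu et al. 2017). Those methods need less smoothness of the covariate density. The present one needs no sample splitting or preliminary function estimates.

## 7 Concluding Remarks

Donor weights can carry a nonignorable tilt without averaging over many donors, provided the odds rescale the volume of each kernel. Among weightings by odds and distance this form is also necessary. It requires a small change to the method of Ang et al., after which the bandwidth can be set to zero.

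The results have limits. The sampling fractions are fixed, so the overlap grows in proportion to $N$ even when individual windows are empty. Reflection does not preserve smoothness above order one, so periodicity is a real restriction in Theorem 4. We make no claim of efficiency, and the finite-sample trade-off between $h=0$ and a positive bandwidth has not been studied here.

## Supplementary Material

We work with one coordinate of $g$ at a time and put $\ell=h+N^{-1/d}$. For a statistic $Z$, let $\Delta_jZ$ be $Z$ minus its value recomputed without unit $j$, with $N$ and $h$ unchanged. The Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_jE(\Delta_jZ)^2$ (Boucheron et al. 2013, Theorem 3.1).

### S1 The weights as a race

Let $m(d\xi,d\chi)=d\xi\,e^{-\chi}d\chi$ on $\mathbb R^d\times(0,\infty)$.

**Lemma S1.** *For each $h\ge0$ there is a function $T(\xi,\chi)$, depending on $\xi$ through $|\xi|$ and non-decreasing in it, with the following properties.*

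*(a) Let the $\chi_{ij}$ be independent standard exponentials, and put $T_{ij}=T((u_j-u_i)/o_j^{1/d},\chi_{ij})$. Given the data, donor $j$ minimises $T_{ij}$ with probability $w_{ij}$.*

*(b) $m(T\le a)=a$ for all $a>0$.*

*(c) $\int_{T\le a}|\xi|^p\,dm\le Ca(h^d+a)^{p/d}$ for $0\le p\le2$.*

*Proof.* For $h=0$ take $T=\omega|\xi|^d$, for which all three properties are immediate.

For $h>0$ let $\psi(t)=\int(1-e^{-tK(|\xi|/h)})d\xi$. This function increases continuously and strictly to the volume of the kernel's support. Put $T=\psi(\chi/K(|\xi|/h))$ where the kernel is positive, and $T=\omega|\xi|^d$ elsewhere. Values of the second kind exceed all values of the first kind. This gives monotonicity and (a).

Let $q(|\xi|)=P\{T(\xi,\chi)\le a\}$. If $a=\psi(t)$, then $q=1-e^{-tK(\cdot/h)}$. Otherwise $q$ is the indicator of a ball of volume $a$. In both cases $\int q\,d\xi=a$, which is (b).

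The function $q$ is non-increasing. It is log-concave because $w\mapsto\log(1-\exp(-e^w))$ is increasing and concave. Define $R$ by $\omega R^dq(0)=a$. Monotonicity gives $q(2R)\le q(0)/2$, and log-concavity then gives $q(w)\le2q(0)2^{-w/(2R)}$. Hence $\int|\xi|^pq\,d\xi\le CaR^p$.

If $a=\psi(t)$ with $t\le1$, then $a\le Cth^d$ and $q(0)\ge t/2$. In all other cases $q(0)\ge1/2$. So $R^d\le C(h^d+a)$, which proves (c). ∎

Writing $e^{-cNT}=\int_T^\infty cNe^{-cNa}da$, we obtain from (c)
$$N\int|\xi|^pe^{-cNT}dm\le C\ell^p\qquad(0\le p\le 2).\tag{5}$$

Call $T_{ij}$ the *time* of donor $j$, and call the donor with the earliest time the *winner*. Fix a location $u$ and write $\zeta=o(x)^{1/d}\xi$. This change of variables has Jacobian $o(x)$. A single unit is therefore a donor with time at most $a$ with probability
$$\Lambda_u(a)=\int\!\!\int_{T\le a}o(x)f(u+\zeta,x)\,dm\,d\nu .$$
Among $n$ independent units, the winner's $(\xi,\chi,x)$ has density
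$$n\,o(x)f(u+\zeta,x)\{1-\Lambda_u(T)\}^{n-1}\tag{6}$$
with respect to $m\times\nu$. On the torus, $f(u+\zeta,x)$ is multiplied in both formulas by the indicator of $\zeta\in[-\frac12,\frac12)^d$.

### S2 Proof of Lemma 1

Let $n$ be $N-1$ or $N-2$. For an integer $M$ put
$$q_N(u)=N\int\!\!\int_{T\le M/N}o(x)\,|f(u+\zeta,x)-f(u,x)|\,dm\,d\nu .$$
The restriction of $Nm$ to $\{T\le M/N\}$ has mass $M$, and it concentrates at $\xi=0$ by Lemma S1(c). Continuity of translation in $L^1$ and dominated convergence give $\int q_N\,du\to0$. Arguing along subsequences, we may assume that $q_N(u)\to0$ for almost every $u$ and every $M$. By A1 and A2, $0<D(u)<\infty$ for $r$-almost every $u$.

Fix such a $u$. For $a\le M/N$ we have $N|\Lambda_u(a)-aD(u)|\le q_N(u)$. On $\{T\le M/N\}$, and for large $N$, the density (6) is therefore within $\{1+MD(u)\}q_N(u)$ in $L^1$ of
$$n\,o(x)f(u,x)\{1-TD(u)\}^{n-1}.$$
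The mass of this last density on $\{T\le M/N\}$ tends to $1-e^{-MD(u)}$. Its $x$-marginal is proportional to the tilted law, and under it $\zeta\to0$ in probability. Now let $M\to\infty$. The winner's $x$ converges to the tilted law in total variation, and its distance from $u$ tends to zero in probability. Bounded convergence gives $E\hat\tau\to\tau$.

Deleting a recipient changes $N\hat\tau$ by at most $C$. Deleting donor $j$ affects only the races that it wins, so it changes $N\hat\tau$ by at most $C\sum_i\rho_iw_{ij}$. Let $w_j(u)$ be the weights at $u$ computed from $N-2$ units. Then
$$\operatorname{Var}\hat\tau\le\frac CN+C\iint r(u)r(u')\,E\sum_jw_j(u)w_j(u')\,du\,du' .$$
Every donor is at distance at least $|u-u'|/2$ from one of $u$ and $u'$. The expectation thus tends to zero for almost every pair, and it is at most one. Hence the variance tends to zero. ∎

### S3 The bias bound in Lemma 2

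Since $\int F\,d\nu<\infty$, a bounded set of $x$ carries at least half of the donor density at every $u$. Hence $c\le D(u)\le C$.

Let $f^*$ denote $f(u+\zeta,x)$ times the torus indicator. Then $|f^*-f(u,x)|\le CF(x)|\zeta|^\alpha$, and Lemma S1 gives
$$|\Lambda_u(a)-aD(u)|\le Ca(h^d+a)^{\alpha/d}.\tag{7}$$
We can therefore choose $a_0$ and $h_0$ so that
$$\Lambda_u(a)\ge ca\quad\text{and}\quad aD(u)\le\tfrac12\qquad(a\le a_0,\ h\le h_0).\tag{8}$$
The probability that no donor has time at most $a_0$ is then $O(e^{-cN})$. By (6) with $n=N-1$, the bias equals, up to this error,
$$n\int\!\!\int\!\!\int_{T\le a_0}r(u)\{g(u,x)-b(u)\}\,o(x)\{f^*-f(u,x)\}\{1-\Lambda_u(T)\}^{n-1}dm\,d\nu\,du .$$
Subtracting $f(u,x)$ has changed nothing, because $\int(g-b)\,o\,f(u,x)\,d\nu=0$ and $T$ does not involve $x$. This is where exactness is used.

By (7) and (8),
$$\big|\{1-\Lambda_u(T)\}^{n-1}-\{1-TD(u)\}^{n-1}\big|\le C\ell^\alpha e^{-cNT}.$$
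By (5), replacing the first power by the second costs $O(\ell^{2\alpha})$. The torus indicator differs from one by at most $(2|\zeta|)^{2\alpha}$, so removing it costs $O(\ell^{2\alpha}\int o^{1+2\alpha/d}F\,d\nu)$. This integral is finite because $2\alpha\le d$.

For fixed $(\xi,\chi,x)$, the remaining integral over $u$ is $\int\varphi(u)\{f(u+\zeta,x)-f(u,x)\}du$, where
$$\varphi=r(g-b)(1-TD)^{n-1},\qquad\|\varphi\|_\alpha\le Ce^{-cNT}.$$
Its average over $\pm\xi$ is
$$-\tfrac12\int\{\varphi(u+\zeta)-\varphi(u)\}\{f(u+\zeta,x)-f(u,x)\}\,du ,$$
which is at most $CF(x)|\zeta|^{2\alpha}e^{-cNT}$ in absolute value. This doubling of the exponent is familiar from quadratic functionals (Giné and Nickl 2008). A last use of (5) proves the bias bound. The variance bound is part (b) of the next lemma. ∎

### S4 Deleting a unit and perturbing the parameter

Fix $\theta$ and $N^{-1}\le\eta\le\eta_0$. Put $o^\pm=o_\theta e^{\pm\eta|x|}$, so that $o^+\le\bar o$ and $o^+-o^-\le2\eta\bar o$. Define $T^\pm_{ij}$ and $\Lambda^\pm_u$ from these odds and the same $\chi_{ij}$. Whenever $|\theta'-\theta|\le\eta$, the times at $\theta'$ lie between $T^+_{ij}$ and $T^-_{ij}$. The proof of (8) applies to $\Lambda^-_u$.

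Call donor $j$ a *contender* for recipient $i$ if $T^+_{ij}\le\min_kT^-_{ik}$. The winner at any such $\theta'$ is a contender. Deleting a non-contender changes neither the winner nor the set of contenders.

If $i$ has a single contender $j$, put $W_i=\min\{1,\eta(1+|x_j|)\}$. Otherwise put $W_i=1$. By C1,
$$\sup_{|\theta'-\theta|\le\eta}|\hat\tau(\theta')-\hat\tau(\theta)|\le C\Omega,\qquad\Omega=\frac1N\sum_i\rho_iE(W_i\mid\text{data}).\tag{9}$$

**Lemma S2.** *Under C1 and C2 the following hold uniformly in $\theta$, in $h\le h_0$ and in large $N$.*

*(a) $E\Omega\le C\eta$.*

*(b) The squares of $\Delta_1(N\hat\tau)$ and $\Delta_1(N\Omega)$ are uniformly integrable. In particular, $\operatorname{Var}\hat\tau+\operatorname{Var}\Omega\le C/N$.*

*(c) For $|\theta'-\theta|\le\eta$, both $N\operatorname{Var}\Omega$ and $N\operatorname{Var}\{\hat\tau(\theta')-\hat\tau(\theta)\}$ tend to zero with $\eta$.*

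*Proof.* (a) Fix a recipient $i$ at $u$. Let $R_i$ count its contenders other than the winner under $o^-$. Let $T_*$ be the earliest $o^-$-time among $N-2$ independent units. Then
$$ER_i=(N-1)E\{\Lambda^+_u(T_*)-\Lambda^-_u(T_*)\}.$$
Monotonicity of $T$, the bound $f\le F$ and Lemma S1(b) give
$$\Lambda^+_u(a)-\Lambda^-_u(a)\le a\int(o^+-o^-)F\,d\nu\le C\eta a .$$
With (8) this yields $ER_i\le C\eta$. By (6) and (8), apart from an event of probability $O(e^{-cN})$, the $x$ of the $o^-$-winner has $\nu$-density at most $Co^-F$. Thus $EW_i\le C\eta$.

(b) If unit 1 is not a donor, both deletion differences are bounded. If it is a donor, they are at most $CM_1$, where
$$M_1=\sum_i\rho_iP(1\text{ is a contender for }i\mid\text{data}).$$
Condition on unit 1, on the locations of $k\le4$ distinct recipients, and on the times $T^+_{i1}$ of unit 1 in their races. Apply (8) to the race in which this time is largest. Unit 1 is a contender in all $k$ races with probability at most
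$$e^{-cN}+\prod_ie^{-cNT^+_{i1}/k}.$$
Integrating one factor over $\chi_{i1}$ and against $r(u_i)du_i$ gives at most $C\bar o(x_1)/N$, by (5). Expanding the fourth power therefore gives $E(M_1^4\mid\text{unit }1)\le C\bar o(x_1)^4$. Hence
$$E(M_1^2;\,M_1>t)\le C\int\min(\bar o^2,\bar o^4/t^2)F\,d\nu ,$$
which tends to zero as $t\to\infty$.

(c) By (b) and Efron–Stein, it suffices to show that $\Delta_1(N\Omega)$ and $\Delta_1[N\{\hat\tau(\theta')-\hat\tau(\theta)\}]$ tend to zero in $L^1$. When unit 1 is a recipient, this follows from (a). When it is a donor, both are bounded by
$$C\sum_i\rho_iE\big[1\{1\text{ is a contender for }i\}(W_i+W_i')\mid\text{data}\big],$$
where $W_i'$ is computed without unit 1.

By exchangeability, the terms in $W_i$ have total expectation at most $CE\{\rho_2(1+R_2)W_2\}\le C\eta$. Given the other units, unit 1 is a contender with probability $\Lambda^+_u(T_*)\le C\min(T_*,1)$. By (8), $N\min(T_*,1)$ has a bounded second moment. The Cauchy–Schwarz inequality then bounds the total expectation of the terms in $W_i'$ by $C\eta^{1/2}$. ∎

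### S5 Proof of Lemma 3

We adapt the martingale method of Penrose and Yukich (2001). Since $N\ell^{2d}\to0$, we can choose $\varepsilon$ with $\ell/\varepsilon\to0$ and $N\varepsilon^{2d}\to0$.

*Step 1: $\Delta_1Z$ is nearly local.* Call a variable *local* if it depends only on unit 1 and, when that unit is a donor or recipient, on the donors and recipients within distance $\varepsilon$ of it.

By (5), (6) and (8), the winner at any location is further than $\varepsilon/2$ from it with probability $O\{(\ell/\varepsilon)^\alpha\}$. If unit 1 is a recipient, we may therefore restrict its race to donors within $\varepsilon/2$, at a cost $o(1)$ in $L^1$.

If unit 1 is a donor, let $j(i)$ be the winner for $i$ among the other donors. Then
$$\Delta_1(N\hat\tau)=\sum_i\rho_iE\big[1\{T_{i1}<T_{ij(i)}\}\{g(u_i,x_1)-g(u_i,x_{j(i)})\}\mid\text{data}\big],$$
where a missing winner has time $\infty$ and value zero. Make three changes to this sum.

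1. Discard the terms with $T_{i1}>M/N$. By (8), this costs $Ce^{-cM}+o(1)$ in $L^1$.
2. Discard the remaining terms with $|u_i-u_1|>\varepsilon/2$. For fixed $M$ this costs $o(1)$, by Lemma S1(c).
3. Choose $j(i)$ among donors within $\varepsilon/2$ of $u_i$. The expected number of remaining terms is $O(M)$, and each changes with conditional probability $o(1)$.

The result is local. Truncate it at a large level and use Lemma S2(b). For every $\kappa>0$ we obtain a local variable $\Delta_1'$, bounded uniformly in $N$, with $\|\Delta_1Z-\Delta_1'\|_{L^2}\le\kappa$ for large $N$. Define $\Delta_i'$ by symmetry.

*Step 2: conditional variances.* Let $\mathcal F_i$ be generated by the first $i$ units. Since $Z-\Delta_iZ$ does not involve unit $i$, the martingale differences of $Z$ are
$$X_i=E(\Delta_iZ\mid\mathcal F_i)-E(\Delta_iZ\mid\mathcal F_{i-1}).$$
Their squares are uniformly integrable, so the $X_i/\sqrt N$ satisfy the Lindeberg condition.

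Let $V_i=E(X_i^2\mid\mathcal F_{i-1})$, and define $V_i'$ in the same way from $\Delta_i'$. Then $E|V_i-V_i'|\le C\kappa$. Changing one earlier unit alters $E(\Delta_i'\mid\mathcal F_i)$ only if unit $i$ is a donor or recipient within $\varepsilon$ of the old or new location. This has probability $O(\varepsilon^d)$, so $V_i'$ changes by $O(\varepsilon^d)$. By Efron–Stein, $\operatorname{Var}V_i'=O(N\varepsilon^{2d})\to0$ uniformly in $i$.

As $\kappa$ is arbitrary, $N^{-1}\sum_iV_i-N^{-1}\operatorname{Var}Z\to0$ in $L^1$. A martingale array that satisfies the Lindeberg condition, and whose summed conditional variances converge in probability to a constant, has a centred normal limit with that variance (Hall and Heyde 1980, Corollary 3.1). ∎

### S6 Proof of Theorem 2

On a ball of radius $\eta$, the first term of $\hat s$ oscillates by at most $C\eta N^{-1}\sum_B(1+|x_i|)$. This bound has mean $O(\eta)$ and variance $O(\eta^2/N)$. After adding it to $\Omega$, inequality (9) and the mean and variance bounds of Lemma S2 hold for $\hat s$.

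(i) By continuity and C3, $|s(\theta)|\ge c_0|\theta-\theta_0|$ on $\Theta$. Put $R_0=M(N^{-1/2}+\ell^{2\alpha})$. For $R\ge R_0$, cover the shell $\{\theta\in\Theta:R<|\theta-\theta_0|\le2R\}$ by balls of radius $\kappa R$ centred in the shell. Their number is bounded in terms of $\kappa$ alone.

On the ball with centre $\theta$, Lemma 2 and (9) give
$$\inf|\hat s|\ge c_0R-C\ell^{2\alpha}-C\kappa R-|\hat s(\theta)-E\hat s(\theta)|-C|\Omega-E\Omega| .$$
Fix $\kappa$ small and take $M$ large. By Chebyshev's inequality, the infimum of $|\hat s|$ over the shell is below $c_0R/2$ with probability at most $C/(NR^2)$. Summing over $R=2^kR_0$ gives at most $C/M^2$. Since $\hat s(\theta_0)=O_p(N^{-1/2}+\ell^{2\alpha})$, the rate for $\hat\theta$ follows.

The derivative of $1/\pi$ is continuous in $\theta$ and dominated by $C\bar o$, and $E(\delta\bar o^2)<\infty$ by A2 and C2. Taylor expansion and the uniform law of large numbers therefore give
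$$\hat\mu_{IPW}-\mu=\frac1N\sum_{i\in B}\frac{y_i-\mu}{\pi(x_i,z_i;\theta_0)}+H^T(\hat\theta-\theta_0)+o_p(N^{-1/2}+|\hat\theta-\theta_0|).\tag{10}$$
This completes (i).

(ii) The bias is now $o(N^{-1/2})$ uniformly in $\theta$. For fixed $t$, Lemma S2(c) gives
$$\sqrt N\{\hat s(\theta_0+t/\sqrt N)-\hat s(\theta_0)\}=Jt+o_p(1).$$
On a ball of radius $\kappa/\sqrt N$, Lemma S2(a) and (c) bound the oscillation of $\sqrt N\hat s$ by $C\kappa+o_p(1)$. Finite covers thus make the expansion uniform over bounded sets of $t$.

Taking $t=-J^{-1}\sqrt N\hat s(\theta_0)$ shows that $\inf|\hat s|=o_p(N^{-1/2})$. Taking $t=\sqrt N(\hat\theta-\theta_0)$ then gives the expansion of $\hat\theta$, and (10) gives that of $\hat\mu_{IPW}$.

Since $2\alpha\le d$, we have $h^d=o(N^{-1/2})$, so Lemma 3 applies to $NU_N$. Also $EU_N=o(N^{-1/2})$, and $\sigma_N$ is bounded by Lemma 2. Conditioning on everything except the $y_i$ gives $\sigma_N^2\ge E\{\operatorname{Var}(y\mid x,u)/\pi\}>0$. The normal limit follows by passing to subsequences. ∎

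### S7 Proof of Theorem 4

We may assume that $1<\alpha<\min(L,d/2)$. Condition C2 then also holds with exponent one. Deletion differences are additive, so the arguments of S4 to S6 apply to a fixed linear combination of scores. It remains to show that $\tilde s$ has bias $O(h^{2\alpha})$, which is $o(N^{-1/2})$.

Let $\xi$ be uniform on the unit ball. For real $t$ define
$$D_t(u)=\int o\,Ef(u+to^{1/d}\xi,x)\,d\nu,\qquad G_t(u)=\int o\,g(u,x)\,Ef(u+to^{1/d}\xi,x)\,d\nu,$$
and put $\tau_t=\int rG_t/D_t\,du$.

With the box kernel, a recipient averages over the donors whose balls contain it. There is such a donor with probability $1-O(e^{-c\log^2N})$. Given their number, these donors are independent and identically distributed. Hence
$$E\hat\tau=\tau_h+O(h^d).$$
The error term includes the balls that wrap around the torus. These have $o>(2h)^{-d}$, and so contribute at most $Ch^d\int o^2F\,d\nu$ to $D_h$ and $G_h$.

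Write $\nabla\Phi=\sum_{|l|\le L}(-1)^l\binom{2L}{L+l}\Phi(lh)$ for the central difference of order $2L$. The function $t\mapsto\tau_t$ is even, with $\tau_0=\tau$, and $\sum c_l=1$. It therefore suffices to show that $\nabla\tau_t=O(h^{2\alpha})$.

Since $D_t-D=O(|t|)$,
$$\frac1{D_t}=\sum_{k<2L}\frac{(D-D_t)^k}{D^{k+1}}+O(|t|^{2L}).$$
We thus need only treat the terms $\int rD^{-k-1}G_tD_t^k\,du$. Each is an integral, over $k+1$ copies of $(x,\xi)$, of a function
$$\Phi(t)=\int\prod_l\varphi_l(u+t\zeta_l)\,du .$$
One factor is $rg(\cdot,x)D^{-k-1}$, with $\zeta_l=0$. The others are $o(x_l)f(\cdot,x_l)$, with $|\zeta_l|\le o(x_l)^{1/d}$. Put $\zeta_*=\max|\zeta_l|$. We claim that
$$|\nabla\Phi|\le C(h\zeta_*)^{2\alpha}\prod_l\|\varphi_l\|_\alpha .\tag{11}$$

To prove this, normalise the norms to one and split each factor into Littlewood–Paley blocks. Block $j$ is a trigonometric polynomial with frequencies of order $2^j$ (bounded frequencies for $j=0$) and supremum at most $C2^{-j\alpha}$. A product of blocks integrates to zero unless its two largest indices differ by a bounded amount. The sum $\Phi_j$ of the terms with largest index $j$ therefore satisfies $\sup_t|\Phi_j|\le C2^{-2j\alpha}$.

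As a function of $t$, $\Phi_j$ has frequencies at most $C2^j\zeta_*$. Bernstein's inequality for its derivatives gives
$$|\nabla\Phi_j|\le C2^{-2j\alpha}\min\{1,(2^jh\zeta_*)^{2L}\}.$$
Summing over $j$ proves (11), because $\alpha<L$. Finally, (11) is integrable over the $x_l$, because $2\alpha\le d$ and $\int\bar o^2F\,d\nu<\infty$. ∎
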